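# A short proof of ultimate boundedness for the VFO-ADR path-following control of underactuated spatial vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the stability result of Łakomy and Michałek for their Vector Field Orientation – Active Disturbance Rejection (VFO-ADR) controller: the path-following errors are ultimately bounded, and tuning makes the positional bound arbitrarily small. As in the original analysis, the total disturbance obeys prescribed bounds along the motion, the roll vanishes after a finite time, the inner-loop gain matches the transversal damping, and the motion stays in the admissible domain, away from the singularity of the VFO law. One scalar comparison inequality replaces the input-to-state stability analysis. The maximum norm handles the position error, and the metric of the sphere replaces the trigonometric estimates. We also derive the last hypothesis from the others, provided that the path stays away from the boundary of the domain, the gains and disturbance bounds satisfy a smallness condition, and the errors are small when the roll vanishes.

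*Keywords:* VFO, ADRC, path following, underactuated vehicle, ultimate boundedness

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\eta_p$, $(\phi,\theta,\psi)$, $g$ | position, Euler angles, unit heading vector |
| $e_p=(s_1,s_2)$, $S$ | position error and its maximum norm |
| $\epsilon=(\epsilon_p,\epsilon_o)$ | velocity error, with its linear and angular parts |
| $d$, $d^*$ | total and modified total disturbance |
| $h_p$, $h$ | convergence field without and with drift compensation |
| $e_a$ | auxiliary orientation error |
| $\beta_p$, $\beta_\eta$ | ultimate bounds ($\varepsilon_p$, $\varepsilon_\eta$ in [1]) |

## 1. Introduction

Airships and underwater robots often have no actuators along their transversal axes. Such a vehicle can follow a spatial path by pointing its main thrust along a vector field that leads to the path. If the path is the intersection of two surfaces, the field can be built directly from their equations, without a parametrization.

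Łakomy and Michałek [1] designed an output-feedback controller of this kind. Its outer loop uses the Vector Field Orientation (VFO) method [2]. Its inner loop uses Active Disturbance Rejection (ADR) with an extended state observer [3, 4]. Their main result, Proposition 1 of [1], gives local ultimate bounds on the errors under bounds on the total disturbance. Its proof, the only one known to us, establishes local input-to-state stability (ISS) of four subsystems, each with its own Lyapunov function and domains. It then estimates the yaw and pitch errors separately. Several appendices supply the derivatives and trigonometric bounds.

The closest related analysis is that of Yao and Cao [5], who prove local ISS for the integral curves of a field built from unnormalized gradients. Their quadratic Lyapunov function need not decrease when the gradients are normalized, as they are in [1]. Coates and Fossen [6] use a spherical representation to simplify the stability proof of a different guidance law.

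This note reproves the result of [1] under the hypotheses used there (Assumptions 1 and 2, the tuning (12), and the regularity defined in Section 3.2). We keep the order of the cascade and the velocity error equation of [1], which we rederive. Three observations shorten the rest.

1. The position error dynamics is diagonally dominant, so $\max\{|s_1|,|s_2|\}$ obeys a scalar differential inequality. All the other errors obey inequalities of the same form.
2. The metric of the sphere bounds both the effect of a heading error and the error of the feedforward term. With the chain rule, this replaces Appendices B, D and E of [1].
3. Angles reduced modulo $2\pi$ are bounded, so the stated objective does not require Appendices F and G of [1].

The tools are classical. See [7] for comparison arguments and the scaling of high-gain observers, and [8] for the maximum norm under diagonal dominance. No lemma of [1] and no ISS theorem is used.

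*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $Df$ is the Jacobian of $f$. For $v\in\mathbb R^3$, $\bar v=(v_x,v_y)$. A hat marks an estimate, and $\tilde x=x-\hat x$. Differential relations hold almost everywhere.

## 2. Preliminaries

### 2.1. Vehicle model

The configuration $\eta=(\eta_p,\phi,\theta,\psi)$, with $|\theta|<\pi/2$, and the body velocity $\nu\in\mathbb R^6$ satisfy

$$\dot\eta=J\nu,\qquad M\dot\nu+\mu(\eta,\nu)+\tau^*=\Gamma\tau. \tag{1}$$

Only $\eta$ is measured. The terms $\mu$ and $\tau^*$ are uncertain, and $\tau$ is the control. As in [1],

$$M=\operatorname{blkdiag}\{mI,M_o\},\qquad \Gamma=\operatorname{diag}\{1,\gamma_v,\gamma_w,1,1,1\},\quad \gamma_v,\gamma_w\in\{0,1\}.$$

The linear damping contained in $\mu$ has the matrix $\Delta=\operatorname{diag}\{\rho_u,\rho_v,\rho_w,\rho_p,\rho_q,\rho_r\}\succ0$.

In $J=\operatorname{blkdiag}\{R,T\}$, the block $R$ is the rotation matrix, and $T$ maps body rates to Euler rates. At $\phi=0$ the last two rows of $T$ are $(0,1,0)$ and $(0,0,1/\cos\theta)$. The first column of $R$ is

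$$g(\theta,\psi)=(\cos\theta\cos\psi,\ \cos\theta\sin\psi,\ -\sin\theta)^\top .$$

### 2.2. Reference path

The path is $\mathcal S_d=\{x\in\mathcal D:s_1(x)=s_2(x)=0\}$, where $\mathcal D\subset\mathbb R^3$ is the open domain of admissible positions. The reference speed is $u_d=\xi_dU$, with $U>0$ and $\xi_d=\pm1$. Put

$$e_p=(s_1,s_2),\qquad S=\max\{|s_1|,|s_2|\},\qquad \vartheta_j=-\nabla s_j/\|\nabla s_j\|.$$

Let $\vartheta_\perp$ be $\sigma\,\vartheta_1\times\vartheta_2$, with $\sigma=\pm1$, or the normalization of this vector. Both versions occur in [1], and the proof covers both.

**Assumption 1.** The functions $s_j$ and their derivatives up to order three are bounded on $\mathcal D$. For some positive constants $m_s,\lambda,m_\perp$,

$$\|\nabla s_j\|\ge m_s,\quad |\vartheta_1^\top\vartheta_2|\le1-\lambda\quad\text{on }\mathcal D,\qquad \|\bar\vartheta_\perp\|\ge m_\perp\quad\text{on }\mathcal S_d. \tag{2}$$

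These are Assumptions 5–7 and Remark 3 of [1], in the form used there. That analysis restricts $e_p$ to a bounded set and uses $1-|\vartheta_1^\top\vartheta_2|$ as a positive constant.

For $\bar v\ne0$, let $\Theta(v)\in(-\pi/2,\pi/2)\times\mathbb R$ be the pitch and yaw determined by

$$\xi_d\,v=\|v\|\,g(\Theta(v)). \tag{3}$$

The yaw is defined modulo $2\pi$, so $D\Theta$ is single-valued. The reference angles are $\phi_d=0$ and $(\theta_d,\psi_d)=\Theta(\vartheta_\perp)$, with arbitrary values where $\bar\vartheta_\perp=0$.

### 2.3. Control objectives

Let $e_{2\pi}=(e_p,\ \phi_d-\phi,\ \theta_d-\theta,\ \psi_d-\psi)$, with the angles reduced to $[-\pi,\pi)$. The objectives are

$$\|e_p(t)\|\le\beta_p,\qquad \|e_{2\pi}(t)\|\le\beta_\eta\qquad\text{for all sufficiently large }t. \tag{4}$$

Only $\beta_p$ is required to be reducible to an arbitrarily small value.

## 3. The VFO-ADR controller

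This section restates the controller of [1] in vector form.

### 3.1. Dynamic-level controller

Given a commanded body velocity $\nu_c$, put $\dot\eta_c=J\nu_c$, $y=\eta_c-\eta$ and $\epsilon=\dot y$. Write $\epsilon=(\epsilon_p,\epsilon_o)\in\mathbb R^3\times\mathbb R^3$, and let $\epsilon_a$ consist of the last two entries of $\epsilon_o$. Let $\hat B$ be an invertible diagonal approximation of $M^{-1}$. The disturbances $d$ and $d^*$ are defined by

$$\dot\epsilon=d-J\hat B\Gamma\tau,\qquad d^*=d+W\epsilon,\qquad W=(JM^{-1}J^\top)(J\Delta J^{-1}). \tag{5}$$

With $\Omega=\operatorname{diag}\{\omega_1,\dots,\omega_6\}\succ0$ and $\omega_o=\min_i\omega_i$, the observer is

$$\dot{\hat y}=\hat\epsilon+3\Omega\tilde y,\qquad \dot{\hat\epsilon}=\hat d-J\hat B\Gamma\tau+3\Omega^2\tilde y,\qquad \dot{\hat d}=\Omega^3\tilde y. \tag{6}$$

For a diagonal gain $K\succ0$, the control is

$$\tau=\hat B^{-1}J^{-1}\big(\hat d+JKJ^{-1}\hat\epsilon\big). \tag{7}$$

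### 3.2. Kinematic-level controller

Choose $k_p>0$, $\delta_p\in[0,1)$, $\delta_o\in[0,1]$ and a diagonal $2\times2$ matrix $K_a\succ0$, with smallest eigenvalue $k_a$. Put

$$h_p=u_d\vartheta_\perp+k_p(s_1\vartheta_1+s_2\vartheta_2),\qquad h=h_p+\delta_p\hat\epsilon_p,\qquad e_a=\Theta(h)-(\theta,\psi), \tag{8}$$

where the yaw of $h$ is taken continuous in time. The command is $\nu_c=(u_c,0,0,p_c,q_c,r_c)$, with

$$u_c=g^\top h,\qquad \begin{bmatrix}q_c\\ r_c/\cos\theta\end{bmatrix}=D\Theta(h)\big[Dh_p\,(u_cg-\hat\epsilon_p)+\delta_p\dot{\hat\epsilon}_p\big]+K_ae_a+\delta_o\hat\epsilon_a. \tag{9}$$

The rate $p_c$ comes from a separate roll stabilizer. Since $\dot\eta_p=u_cg-\epsilon_p$, the feedforward term in (9) is $\frac{d}{dt}\Theta(h)$ with the unmeasured $\epsilon_p$ replaced by $\hat\epsilon_p$. By Assumption 1, there is a constant $L>0$, independent of the gains, such that

$$\|Dh_p\|\le L(1+k_p)\quad\text{on }\mathcal D. \tag{10}$$

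The law is singular at $\bar h=0$, and [1] freezes the auxiliary angles when $\|\bar h\|$ falls below a small threshold. Fix $h_0\in(0,Um_\perp/2)$, with the threshold at most $h_0$. We call a solution *regular* at time $t$ if $\eta_p(t)\in\mathcal D$ and $\|\bar h(t)\|>h_0$.

**Assumption 2.** The solutions considered are defined for all $t\ge0$, with $|\theta|<\pi/2$. The roll satisfies $\phi(t)=0$ for $t\ge t_\phi$, for some finite $t_\phi$. The signal $d$ is locally absolutely continuous and, for given $r_{\dot d},r_{d^*}>0$,

$$\|\dot d(t)\|\le r_{\dot d},\qquad \|d^*(t)\|\le r_{d^*}. \tag{11}$$

This collects Remark 1, Assumption 8 and Remark 9 of [1]. As there, (11) is a hypothesis on closed-loop signals, and its constants are held fixed when the gains are tuned.

## 4. Main result and its proof

Throughout, we use the symmetry and tuning required in [1]:

$$\rho_v=\rho_w=:\rho,\qquad K=\operatorname{blkdiag}\{(\rho/m)I,\ k_oI\},\quad k_o>0. \tag{12}$$

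### 4.1. Error dynamics of the subsystems

*Observer.* By (5) and (6),

$$\dot{\tilde y}=\tilde\epsilon-3\Omega\tilde y,\qquad \dot{\tilde\epsilon}=\tilde d-3\Omega^2\tilde y,\qquad \dot{\tilde d}=\dot d-\Omega^3\tilde y.$$

Set $z_1=\Omega^2\tilde y$, $z_2=\Omega\tilde\epsilon-2z_1$ and $z_3=\tilde d-z_1-z_2$. Substitution gives three first-order lags:

$$\dot z_3=-\Omega z_3+\dot d,\qquad \dot z_2=\Omega(z_3-z_2),\qquad \dot z_1=\Omega(z_2-z_1). \tag{13}$$

*Velocity.* The matrix

$$P=J\Gamma J^{-1}=\operatorname{blkdiag}\{R\operatorname{diag}\{1,\gamma_v,\gamma_w\}R^\top,\ I\}$$

is an orthogonal projection. By (12), $K$ commutes with $J$, so (5) and (7) give $\dot\epsilon=d-P(\hat d+K\hat\epsilon)$. The matrix $W$ is block diagonal, with upper block $R\operatorname{diag}\{\rho_u,\rho,\rho\}R^\top/m$. Hence $(I-P)W=(I-P)K$, and

$$\dot\epsilon=-K\epsilon+P(\tilde d+K\tilde\epsilon)+(I-P)d^*. \tag{14}$$

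The last term has no angular component.

*Orientation.* When $\phi=0$, we have $(\dot\theta,\dot\psi)=(q_c,r_c/\cos\theta)-\epsilon_a$. Along a regular solution, (8) and (9) then give

$$\dot e_a=-K_ae_a+(1-\delta_o)\epsilon_a+\delta_o\tilde\epsilon_a-D\Theta(h)\,Dh_p\,\tilde\epsilon_p. \tag{15}$$

*Position.* Since $\dot\eta_p=gg^\top h-\epsilon_p$, we can write $\dot\eta_p=h_p+w$, where

$$w=-(h-gg^\top h)-(1-\delta_p)\epsilon_p-\delta_p\tilde\epsilon_p. \tag{16}$$

Both gradients are orthogonal to $\vartheta_\perp$, so

$$\dot s_j=-\|\nabla s_j\|\Big[k_p\big(s_j+\vartheta_1^\top\vartheta_2\,s_{3-j}\big)+\vartheta_j^\top w\Big],\qquad j=1,2. \tag{17}$$

### 4.2. Statement of the result

Define

$$r_\chi=\frac{8r_{\dot d}}{\omega_o^2},\qquad r_p=r_\chi+\frac m\rho(\omega_or_\chi+r_{d^*}),\qquad r_o=r_\chi+\frac{\omega_or_\chi}{k_o},$$

$$r_a=\frac{(1-\delta_o)r_o+\delta_or_\chi+L(1+k_p)r_\chi/h_0}{k_a},$$

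$$\beta_p=\frac{3}{\lambda k_p}\Big[(U+2r_p)r_a+(1-\delta_p)r_p+\delta_pr_\chi\Big]. \tag{18}$$

Let $E=\|(\tilde y,\tilde\epsilon,\tilde d)\|+\|\epsilon\|+\|e_a\|+\|e_p\|$ be the combined size of the errors.

**Proposition 1.** *Consider the vehicle (1) with the controller (6)–(9), under Assumptions 1 and 2 and the tuning (12).*

*(a) Ultimate bounds. If $r_a<\lambda/4$, then every solution that is regular from some time on satisfies (4), with $\beta_p$ from (18) and $\beta_\eta=\beta_p+\sqrt3\,\pi$.*

*(b) Tuning. Fix $c\in(0,\lambda/4)$. The condition*

$$r_p+r_a\le c\min\{1,k_p\} \tag{19}$$

*implies $r_a<\lambda/4$ and $\beta_p\le(U+1)/k_p$. It holds in each of the following cases, with the remaining parameters fixed:*

- *$r_{\dot d}$ and $r_{d^*}$ are small enough;*
- *$\rho$ and $\omega_o$ are large enough;*
- *$mr_{d^*}/\rho<c/2$, $k_p\ge1$, $\omega_o$ exceeds a threshold independent of $k_p$, and $k_a$ exceeds a threshold depending on $k_p$.*

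*By the third case, $\beta_p$ can be made arbitrarily small by increasing $k_p$ and taking $\omega_o$ and $k_a$ large enough.*

*(c) Local regularity. Suppose that the path stays away from the boundary of $\mathcal D$, in the sense that $\mathcal N=\{x\in\mathcal D:S(x)\le s_0\}$ is closed in $\mathbb R^3$ for some $s_0>0$. There are $c\in(0,\lambda/4)$ and $C>0$, depending only on the path data, $U$ and $h_0$, with the following property. If (19) holds, then every solution with $\eta_p(t_\phi)\in\mathcal D$ and $E(t_\phi)$ sufficiently small (depending on the gains) is regular for all $t\ge t_\phi$, and so satisfies (4). For $\xi_d=1$, one may then take $\beta_\eta=\beta_p+C(r_p+r_a)$.*

**Remark 1.** Parts (a) and (b) give Proposition 1 of [1] under the hypotheses used there, and they do not need small initial errors. Regularity is presupposed in [1]: the position stays in $\mathcal D$, and Appendix D takes as finite a supremum that dominates a positive multiple of $1/\|\bar h\|$. Smallness of the orientation bound is also required there (Lemma 4 and Remark 12). Without it, (4) still holds for regular solutions with the trivial bound $\sup_{\mathcal D}\|e_p\|$ in place of (18).

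Part (c) derives regularity from small initial errors. They are measured at $t_\phi$ because nothing is assumed about the earlier roll motion. The local analysis in [1] uses the zero-roll equation (15) from $t=0$, which is the case $t_\phi=0$.

**Remark 2.** The expanded formulas for $\dot h_p$ in Appendices A and D of [1] omit the factor $k_p$ that results from differentiating $h_p$. We treat this as a misprint and keep the factor. It is the reason why the threshold for $k_a$ depends on $k_p$.

### 4.3. Proof of Proposition 1

Let $\mathcal I=[t_0,t_1)$, with $t_\phi\le t_0<t_1\le\infty$, be an interval on which the solution is regular. For a scalar signal $x$ and a constant $r$, write $x\preceq r$ if

$$x(t)\le r+N\,E(t_0)\,e^{-\kappa(t-t_0)}\quad\text{on }\mathcal I.$$

Here $N,\kappa>0$ may depend on the parameters, but not on the solution or on $\mathcal I$. Such relations can be added and multiplied by nonnegative constants. We use three lemmas, of which the last is needed only for part (c).

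**Lemma 1.** *Let $x$ be locally absolutely continuous on $\mathcal I$, with $x(t_0)$ at most a fixed multiple of $E(t_0)$. Suppose that $\dot x\le-a(t)(x-b(t))$, where $a(t)\ge a_0>0$ and $b\preceq r$. Then $x\preceq r$.*

**Lemma 2.** *On $\mathcal I$,*

$$\|\tilde\epsilon\|\preceq r_\chi,\quad \|\epsilon_p\|\preceq r_p,\quad \|\hat\epsilon_p\|\preceq2r_p,\quad \|\epsilon_o\|\preceq r_o,\quad \|e_a\|\preceq r_a.$$

*If $\|e_a\|\le\lambda/4$ throughout $\mathcal I$, then also $S\preceq\frac23\beta_p$.*

**Lemma 3.** *If $\mathcal N$ is closed, then $\|\bar\vartheta_\perp\|\ge m_\perp-C_0S$ on $\mathcal N$, where $C_0$ depends only on the path data.*

*Part (a).* Take $t_1=\infty$. By Lemma 2, $\|e_a\|\le\lambda/4$ from some time on. Move $t_0$ to that time and apply Lemma 2 again:

$$\limsup_{t\to\infty}\|e_p\|\le\sqrt2\,\limsup_{t\to\infty}S\le\tfrac{2\sqrt2}{3}\beta_p<\beta_p.$$

Since $\|e_{2\pi}\|\le\|e_p\|+\sqrt3\,\pi$, both objectives follow.

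*Part (b).* Put $r=r_p+r_a$. Under (19) we have $r_a<\lambda/4$ and $r_\chi\le r_p<1/4$, so

$$k_p\beta_p\le3(U+1)r/\lambda\le U+1. \tag{20}$$

The first case holds because $r$ is linear in $(r_{\dot d},r_{d^*})$. The second holds because $r_a\to0$ and $r_p\to mr_{d^*}/\rho$ as $\omega_o\to\infty$. In the third, choose $\omega_o$ so that $r_p\le c/2$, and then $k_a$ so that $r_a\le c/2$.

*Part (c).* The constants in $O(\cdot)$ depend only on the path data, $U$ and $h_0$. Consider an instant at which $\eta_p\in\mathcal D$ and

$$\|e_a\|\le r,\qquad \|\hat\epsilon_p\|\le2r,\qquad S\le\beta_p. \tag{21}$$

By (19) and (20),

$$S=O(c),\qquad \|h-u_d\vartheta_\perp\|\le2k_pS+\|\hat\epsilon_p\|=O(r)=O(c).$$

By Lemma 3, we can therefore fix $c$ so small that (21) implies

$$\eta_p\in\mathcal N,\qquad \|\bar v\|\ge Um_\perp/2>h_0\quad\text{for all }v\text{ on the segment }[h,\,u_d\vartheta_\perp]. \tag{22}$$

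For small $E(t_\phi)$, (21) holds at $t_\phi$, so the solution is regular there. Let $[t_\phi,t_1)$ be its maximal interval of regularity. The bounds in (21) strictly exceed those of Lemma 2, and $r<\lambda/4$. Hence (21) holds on this whole interval once $E(t_\phi)$ is below a threshold independent of $t_1$. If $t_1$ were finite, (22) would hold at $t_1$ by continuity, since $\mathcal N$ is closed. Regularity would then extend beyond $t_1$. Thus $t_1=\infty$, and (a) applies.

For $\xi_d=1$ we have $(\theta_d,\psi_d)=\Theta(u_d\vartheta_\perp)$. By (22) and the bound (23) below, these angles differ from $\Theta(h)$ by $O(r)$ modulo $2\pi$. Together with $\|e_a\|\le r$ and $\phi=0$, this gives the last claim. ∎

### 4.4. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $f(t)=NE(t_0)e^{-\kappa(t-t_0)}$. Take $N$ large and $\kappa$ small, so that $b\le r+f$, $x(t_0)\le f(t_0)$ and $2\kappa\le a_0$. Wherever $x>r+2f$, we have $x-b>f$, and so $\dot x\le-a_0f\le2\dot f$. The positive part of $x-r-2f$ is therefore nonincreasing. It vanishes at $t_0$, so $x\le r+2f$. ∎

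*Proof of Lemma 2.* If $\dot z=-Az+v$, with $A$ symmetric and its eigenvalues at least $a_0>0$, then

$$\tfrac{d}{dt}\|z\|\le-a_0\big(\|z\|-\|v\|/a_0\big).$$

Thus Lemma 1 applies to (13), (14) and (15).

*Inner loop.* Apply Lemma 1 to the $i$-th entries of $z_3$, $z_2$ and $z_1$, in this order. This gives $|z_{ki}|\preceq r_{\dot d}/\omega_i$ for $k=1,2,3$. Since $\tilde\epsilon=\Omega^{-1}(2z_1+z_2)$, $\tilde d=z_1+z_2+z_3$ and $3\sqrt6<8$,

$$\|\tilde\epsilon\|\preceq r_\chi,\qquad \|\tilde d\|\preceq\omega_or_\chi.$$

The matrices $P$ and $I-P$ have norm at most one. The two blocks of (14) therefore give $\|\epsilon_p\|\preceq r_p$ and $\|\epsilon_o\|\preceq r_o$. Consequently $\|\hat\epsilon_p\|\preceq r_p+r_\chi\le2r_p$.

*Orientation.* The metric of the sphere is

$$\|\mathrm dg\|^2=\mathrm d\theta^2+\cos^2\theta\,\mathrm d\psi^2.$$

In particular, $g$ is 1-Lipschitz on $\mathbb R^2$. Differentiate (3), noting that $g\perp\mathrm dg$ and that the pitch in $\Theta(v)$ has cosine $\|\bar v\|/\|v\|$. We obtain $\|\mathrm dv\|\ge\|v\|\,\|\mathrm dg\|\ge\|\bar v\|\,\|\mathrm d\Theta\|$, that is,

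$$\|D\Theta(v)\|\le1/\|\bar v\|. \tag{23}$$

By (10) and (23), the last term of (15) has norm at most $L(1+k_p)\|\tilde\epsilon\|/h_0$. Lemma 1 gives $\|e_a\|\preceq r_a$.

*Position.* The signal $S$ is locally Lipschitz. At a time when it is differentiable, choose $j$ and a sign such that $S=\pm s_j$. The nonnegative function $S\mp s_j$ has a minimum at that time, so $\dot S=\pm\dot s_j$. Since $|s_{3-j}|\le S$, equations (2) and (17) give

$$\dot S\le-\|\nabla s_j\|\big(\lambda k_pS-\|w\|\big). \tag{24}$$

The vector $gg^\top h$ is the point of the line $\mathbb Rg$ nearest to $h$. By (3) and the Lipschitz property of $g$,

$$\|h-gg^\top h\|\le\big\|h-\xi_d\|h\|g\big\|=\|h\|\,\|g(\Theta(h))-g(\theta,\psi)\|\le\|h\|\,\|e_a\|.$$

Also $\|h\|\le U+2k_pS+\|\hat\epsilon_p\|$. If $\|e_a\|\le\lambda/4$, then (16) yields $\|w\|\le\frac12\lambda k_pS+b$, where

$$b=(U+\|\hat\epsilon_p\|)\|e_a\|+(1-\delta_p)\|\epsilon_p\|+\delta_p\|\tilde\epsilon_p\|.$$

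As $\|e_a\|\le1$, the first term is at most $(U+2r_p)\|e_a\|+\max\{\|\hat\epsilon_p\|-2r_p,0\}$. The bounds already proved thus give $b\preceq\lambda k_p\beta_p/3$. Now (24) becomes

$$\dot S\le-\tfrac12\lambda k_p\|\nabla s_j\|\Big(S-\frac{2b}{\lambda k_p}\Big),$$

and Lemma 1, with $a_0=\lambda k_pm_s/2$, gives $S\preceq\frac23\beta_p$. ∎

*Proof of Lemma 3.* Follow the flow $\dot x=s_1\vartheta_1+s_2\vartheta_2$ from a point $x_0\in\mathcal N$. The computation (24), with $k_p=1$ and $w=0$, gives $\dot S\le-m_s\lambda S$. The curve stays in the closed set $\mathcal N$ and has speed at most $2S(x_0)e^{-m_s\lambda t}$. It therefore exists for all time, has length at most $2S(x_0)/(m_s\lambda)$, and converges to a point of $\mathcal S_d$. At that point $\|\bar\vartheta_\perp\|\ge m_\perp$. By Assumption 1, $D\vartheta_\perp$ is bounded, and the claim follows. ∎

## 5. Conclusions

Under the hypotheses of [1], the ultimate bounds for the VFO-ADR controller follow from one scalar comparison applied along the cascade. The same estimates control the transient. Under the conditions of Proposition 1(c), they keep the vehicle in the admissible domain and away from the singularity of the VFO law.

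The disturbance bounds (11) and the vanishing of the roll remain assumptions, as they are in [1]. Deriving (11) from the vehicle model is a separate problem, because $d$ depends on the control. Le et al. [9] treat this dependence for a different ADR controller that regulates a fully actuated vehicle.
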